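# EVERY LOCAL MINIMUM OF DEGREE-REGULARIZED SEMI-RELAXED GROMOV-WASSERSTEIN PARTITIONING IS A CONSTANT-FACTOR APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gromov-Wasserstein (GW) methods partition a graph by transporting it onto $K$ isolated super-nodes. The resulting quadratic program is non-convex, and the convergence guarantees of its solvers do not control the quality of the partition. We add to the semi-relaxed GW objective with identity target a degree-weighted quadratic penalty with coefficient $\lambda\in(0,1)$. We prove that for every graph, represented by its adjacency matrix with self-loops, and every $K$, each local minimizer has unregularized GW cost within a constant factor of the global minimum. The constant depends only on $\lambda$, although our value for it is very large. No random model, separation or initialization is assumed. Each local minimizer is also within this factor of every hard $K$-clustering in all $\ell_p$ norms of the node errors at once, and so is its rounding. Mirror descent with a small constant step converges to a point with these guarantees from almost every start. The constant-factor bound fails for every $\lambda\notin(0,1)$, and it fails for all $\lambda$ if the cluster sizes are prescribed or the diagonal target is learned.

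## 1 INTRODUCTION

The Gromov-Wasserstein distance (Mémoli, 2011) compares two relational structures by optimizing over couplings of their nodes. In practice this optimization is local, and the available guarantees concern stationarity (Liang & Yang, 2026; Zhang & Uribe, 2026). Statistical results, in contrast, describe global minimizers (Queric et al., 2026). This leaves a basic question open: how good is the point that a local solver returns?

**GW for graph partitioning** Xu et al. (2019) and Chowdhury & Needham (2021) partition a graph by matching it to $K$ isolated super-nodes of prescribed masses. The semi-relaxed model (srGW) of Vincent-Cuaz et al. (2022) frees these masses. The Enhanced Gromov-Wasserstein Barycenter method (EGWB; Anonymous, n.d.) also learns the self-loop weights of the super-nodes. It adds a *concave* quadratic term that pushes the plan towards a hard clustering. Its authors observe that a large concave term makes the outcome depend strongly on the start, and they use a continuation scheme to avoid poor local minima.

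We show that this quadratic term controls the worst-case quality of local minima. If its sign is reversed, each node is weighted by its degree and the target is held at the identity, then every local minimum on every graph is within a constant factor of optimal.

**Contributions** Theorem 1 gives this guarantee for every coefficient $\lambda\in(0,1)$, every $K$ and every similarity matrix with entries in $[0,1]$ and unit diagonal. Errors are measured by the absolute loss, which equals the usual squared loss on adjacency matrices. The guarantee holds for all convex nondecreasing functions of the node errors simultaneously. To our knowledge, it is the first worst-case approximation ratio for all local minima of a GW partitioning model. Theorems 2 and 3 show that local algorithms reach such points. Theorem 4 shows that the range of $\lambda$ is exact, and that both free masses and a fixed target are needed. As applications, we obtain a constant-factor approximation for the EGWB objective on adjacency matrices, and a recovery guarantee for sparse graphs whose normalized cut is small compared with their spectral gap.

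## 2 BACKGROUND ON GW PARTITIONING

**Gromov-Wasserstein discrepancy** A graph on $N$ nodes is a pair $(D,\mu)$, where $\mu$ is a probability vector with positive entries. Unless stated otherwise, $D\in[0,1]^{N\times N}$ is symmetric and $D_{ii}=1$. The degree of node $i$ is $d_i=\sum_{i'}\mu_{i'}D_{ii'}$. For a target $D'\in\mathbb R^{K\times K}$ and a plan $\pi\in\mathbb R_+^{N\times K}$ with $\pi\mathbf 1_K=\mu$, set

$$
\mathcal E_{D,D'}(\pi)=\sum_{i,i'}\sum_{j,j'}(D_{ii'}-D'_{jj'})^2\pi_{ij}\pi_{i'j'}. \tag{1}
$$

We call the target nodes *labels*, and call $\nu_j=\sum_i\pi_{ij}$ the *load* of label $j$.

**Semi-relaxed Gromov-Wasserstein** This model minimizes $\mathcal E_{D,\mathbb I_K}$ with no constraint on the loads. Write $\pi_{ij}=\mu_ix_{ij}$, so that each row $x_i$ of $X$ is a probability vector. The matrix $X$ is a *hard clustering* if its entries are $0$ or $1$. Labels may be empty. The error at node $i$ and the total cost are

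$$
c_i(X)=\sum_{i'}\mu_{i'}\Big[D_{ii'}\big(1-\langle x_i,x_{i'}\rangle\big)+(1-D_{ii'})\langle x_i,x_{i'}\rangle\Big],\qquad \operatorname{cost}(X)=\sum_i\mu_ic_i(X). \tag{2}
$$

For an adjacency matrix, $\operatorname{cost}(X)=\mathcal E_{D,\mathbb I_K}(\pi)$. For fractional $D$, it is the GW cost with absolute loss, and differs from $\mathcal E_{D,\mathbb I_K}$ by a constant. The cost is concave in each row separately, so its minimum is attained at a hard clustering.

**Enhanced Gromov-Wasserstein barycenter** EGWB seeks a hard clustering and a nonnegative diagonal $D'$ minimizing (1). For fixed $D'$, its solver applies mirror descent to $\mathcal E_{D,D'}(\pi)$ minus a nonnegative multiple of $\langle\pi,\pi\rangle$.

## 3 DEGREE-REGULARIZED GRAPH PARTITIONING

### 3.1 THE MODEL AND ITS LOCAL MINIMA

**Motivations** A local method can fail by splitting a community, or by merging two communities. Without regularization, a few missing edges make a split stable, because each node slightly prefers its own half. A convex quadratic penalty forces nodes with similar neighborhoods to have similar rows. A split community must then use common labels, and shifting it collectively between two of them is a direction of negative curvature. The same penalty makes a merged label leak into any much lighter label. Weighting the penalty by degree makes both effects work at all cluster sizes at once.

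**The objective** With $|\cdot|$ the Euclidean norm, we minimize

$$
F(X)=\operatorname{cost}(X)+\lambda\sum_i\mu_id_i|x_i|^2 \tag{3}
$$

over row-stochastic $X\in\mathbb R_+^{N\times K}$. For a regular graph with uniform $\mu$, the penalty is a multiple of $\langle\pi,\pi\rangle$. Put $S_{ii'}=2D_{ii'}-1$. For every $\Delta$ we have

$$
F(X+\Delta)=F(X)-2\sum_i\mu_i\langle u_i,\Delta_i\rangle+Q(\Delta), \tag{4}
$$

where

$$
u_{ij}=\sum_{i'}\mu_{i'}S_{ii'}x_{i'j}-\lambda d_ix_{ij},\qquad
Q(\Delta)=\lambda\sum_i\mu_id_i|\Delta_i|^2-\sum_{i,i'}\mu_i\mu_{i'}S_{ii'}\langle\Delta_i,\Delta_{i'}\rangle .
$$

We call $X$ **$\delta$-stationary** if it satisfies two conditions:

- **(S1)** $u_{ij}\ge\max_ku_{ik}-\delta d_i/K$ whenever $x_{ij}>0$.
- **(S2)** $Q(\Delta)\ge0$ for every $\Delta$ that has zero row sums and vanishes wherever $X$ does.

Every local minimizer is $0$-stationary. Both conditions can be checked in polynomial time.

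**Rounding** We use the rounding of Lenstra et al. (1990). Cancel cycles in the bipartite support graph of $\pi$, preserving both marginals, until it is a forest, and root each tree. A node adjacent to one label takes that label. A node adjacent to several labels takes one of its children. Call the resulting hard clustering $\widehat X$. Its support lies in that of $X$. Label $j$ receives mass at most $\nu_j$, plus at most one further node, its parent.

**Theorem 1 (Quality of stationary points)** *For every $\lambda\in(0,1)$ there are $\delta>0$ and $\Lambda<\infty$, depending only on $\lambda$, with the following property. Let $D\in[0,1]^{N\times N}$ be symmetric with unit diagonal, and let $\mu$ and $K$ be arbitrary. Let $X$ be a $\delta$-stationary point of (3), and let $\Gamma$ be any hard clustering with at most $K$ clusters. Then, for $X'\in\{X,\widehat X\}$ and every convex nondecreasing $g:[0,\infty)\to\mathbb R$,*

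$$
\sum_i\mu_i\,g\big(c_i(X')/\Lambda\big)\le\sum_i\mu_i\,g\big(c_i(\Gamma)\big). \tag{5}
$$

*In particular, $\operatorname{cost}(X')\le\Lambda\min\operatorname{cost}$, and $\|c(X')\|_{L^p(\mu)}\le\Lambda\|c(\Gamma)\|_{L^p(\mu)}$ for all $1\le p\le\infty$.*

*If, in addition, each $c_i(\Gamma)$ is at most $\delta$ times the mass of the cluster of $i$, then $X=\Gamma$ up to relabeling.*

The proof, in Appendix A, gives $\Lambda=O\big((\lambda(1-\lambda))^{-8}\big)$. We have not optimized the implied constant, which is far too large to serve as a numerical certificate. The last assertion allows arbitrary cluster sizes and adversarial errors, and $K$ need only be an upper bound on the number of clusters.

### 3.2 ALGORITHMS AND CONVERGENCE

Algorithm 1 is the mirror descent step used by srGW and EGWB, applied to (3) with KL coefficient $1/\tau$.

---

**Algorithm 1:** Mirror descent for (3)

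**Input:** $D,\mu,K,\lambda$ and a step size $\tau$.

1. Draw each row of $X$ independently and uniformly from the simplex.
2. Repeat: compute $u$, and set $x_{ij}\leftarrow x_{ij}e^{2\tau u_{ij}}\big/\sum_kx_{ik}e^{2\tau u_{ik}}$ for all $i,j$.

---

**Theorem 2 (Convergence of Algorithm 1)** *There is an absolute constant $\tau_0>0$ such that, for $\lambda\in(0,1)$ and $0<\tau\le\tau_0$, the iterates of Algorithm 1 converge almost surely to a $0$-stationary point. The limit therefore satisfies Theorem 1.*

Theorem 2 gives no rate. A polynomial bound holds for a local search that makes the following moves while one is available. Here $\theta=\delta/(2K)$, and $l$ denotes a largest coordinate of $x_i$.

1. If $u_{ik}-u_{il}>\theta d_i$, move $\theta/2$ from $x_{il}$ to $x_{ik}$.
2. If $x_{ij}>0$ and $u_{il}-u_{ij}>\theta d_i$, move $\min\{x_{ij},\theta/2\}$ from $x_{ij}$ to $x_{il}$.
3. If $\Delta$ violates (S2), go to the better endpoint of the feasible part of the line $X+\mathbb R\Delta$.

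**Theorem 3 (Polynomial-time local search)** *Fix $\lambda\in(0,1)$. From any start, the local search reaches a $\delta$-stationary point in $O(NK+K^2/\min_i\mu_i^2)$ moves, each using polynomially many arithmetic operations. For uniform $\mu$ this is $O(N^2K^2)$ moves.*

### 3.3 CONNECTIONS WITH EARLIER WORK

**GW-based methods** Theorem 1 also gives guarantees for other GW objectives. Write $\|M\|^2=\sum_{i,i'}\mu_i\mu_{i'}M_{ii'}^2$.

- For a **directed** adjacency matrix with self-loops, $\mathcal E_{D,\mathbb I_K}$ equals the cost (2) of $(D+D^\top)/2$, so the theorem applies to this symmetrization.
- For an **arbitrary real symmetric** $D$, apply the method to a nearest symmetric $0/1$ matrix $\bar D$ with unit diagonal. The same-cluster matrix of a hard clustering has this form, so $\|D-\bar D\|^2$ is at most the hard optimum of $\mathcal E_{D,\mathbb I_K}$. By the triangle inequality, $\widehat X$ is within a factor $(1+2\sqrt\Lambda)^2$ of that optimum.
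- The **EGWB** objective can be approximated by learning the diagonal only at the end, as follows.

**Corollary 1 (Approximation of EGWB)** *Fix $\lambda\in(0,1)$, and let $D$ be a symmetric adjacency matrix with self-loops. Round any $\delta$-stationary point of (3) with $N$ labels, keep its $K-1$ heaviest clusters and merge the others. With the best diagonal $D'$ for this partition, the value of (1) is $O(\Lambda)$ times its minimum over hard $K$-clusterings and nonnegative diagonal targets.*

**Other clustering methods** The closest earlier results come from three areas.

- On hard clusterings, (2) is the objective of **correlation clustering** (Bansal et al., 2004) with at most $K$ clusters. For total cost, dedicated algorithms have much better ratios than ours when $K$ is fixed (Giotis & Guruswami, 2006) or unrestricted. In the latter case, Cohen-Addad et al. (2024) obtain a factor $2$ for clusterings that cannot be improved by inserting *any subset* as a cluster, a neighborhood of exponential size. Theorem 1 needs only infinitesimal optimality. Our classification of nodes and clusters in the proof follows the good nodes and clean clusters of Bansal et al.
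- **Norms of the error vector** were introduced by Puleo & Milenkovic (2016). Davies et al. (2024) approximate all $\ell_p$ norms simultaneously, and Cao et al. (2025) all monotone symmetric norms, with an unrestricted number of clusters. Theorems 1 and 3 give a simultaneous guarantee under any bound $K$ supplied with the input. We know of no earlier result of this kind.
- **Benign landscapes** are known for Burer-Monteiro factorizations with two planted communities (Bandeira et al., 2016; McRae et al., 2024). For $K$-means, Xu et al. (2025) take such a property as an assumption. The worst-case bound of Mei et al. (2017) is additive in the range of the objective, so it gives no ratio when the minimum is near zero. Diagonal shifts of graph quadratic programs (Hager & Krylyuk, 1999; Pavan & Pelillo, 2003) and quadratic regularization of transport (Blondel et al., 2018) are established devices.

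## 4 EXAMPLES AND APPLICATIONS

The results of this section, and Corollary 1, are proved in Appendix B.

### 4.1 SYNTHETIC INSTANCES

Say that a model *has bad local minima* if no constant bounds the unregularized cost of its local minimizers by a multiple of the unregularized optimum, over all adjacency matrices with self-loops, all $\mu$ and all $K$.

**Theorem 4 (Necessity of the modeling choices)** *The following models have bad local minima:*

*(a) Model (3), for every $\lambda\le0$ and every $\lambda\ge1$.*

*(b) Model (3) with prescribed loads, for every real $\lambda$, even if the loads are the true cluster masses.*

*(c) Model (3) with $\mathbb I_K$ replaced by a learned nonnegative diagonal target, for every real $\lambda$.*

Part (b) is consistent with the experiment in the EGWB paper in which supplying the true cluster sizes does not repair the fixed-marginal methods.

### 4.2 SPARSE GRAPHS AND HEAT KERNELS

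A sparse adjacency matrix is usually far from every union of cliques, and then a constant ratio says little. A suitable kernel restores the strength of Theorem 1.

Consider a weighted undirected graph without isolated nodes. Let $L$ be its normalized Laplacian, with eigenvalues $\sigma_1\le\dots\le\sigma_N$. Let $C_1,\dots,C_k$ be a partition with $k\le K$, $k<N$ and $\sigma_{k+1}>0$, and set $\mathrm{Ncut}=\sum_l\operatorname{cut}(C_l)/\operatorname{vol}(C_l)$. Make one of two choices:

- $H=e^{-tL}$ with $t>0$, and $\eta^2=t\,\mathrm{Ncut}+Ne^{-t\sigma_{k+1}}$;
- $H$ is the projector onto the $k$ lowest eigenvectors of $L$, and $\eta^2=2\,\mathrm{Ncut}/\sigma_{k+1}$.

Define the input to (3) by

$$
\mu_i\propto H_{ii},\qquad D_{ii'}=\mathbf 1\Big[H_{ii'}>\tfrac12\sqrt{H_{ii}H_{i'i'}}\Big]. \tag{6}
$$

**Corollary 2 (Recovery of well-clustered graphs)** *Let $\lambda=1/2$ and suppose that $\eta$ is below an absolute constant. The rounding of every $\delta$-stationary point for (6) has distinct clusters $\widehat C_1,\dots,\widehat C_k$ with*

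$$
\sum_l\frac{\operatorname{vol}(C_l\setminus\widehat C_l)}{\operatorname{vol}(C_l)}=O(\eta^2).
$$

The volumes of the clusters may be arbitrarily unbalanced.

## 5 CONCLUSION AND FUTURE WORK

A degree-weighted convex penalty gives semi-relaxed GW partitioning a worst-case guarantee at every local minimum, exactly when $0<\lambda<1$. The best value of $\Lambda$ remains open, and we expect it to be much smaller than our bound. We also do not know whether Algorithm 1 itself reaches a constant ratio in polynomial time.

## REFERENCES

Anonymous. An enhanced Gromov-Wasserstein barycenter method for graph-based clustering. Manuscript, n.d.

H. Attouch, J. Bolte, B. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.*, 2013.

A. Bandeira, N. Boumal, V. Voroninski. On the low-rank approach for semidefinite programs arising in synchronization and community detection. *COLT*, 2016.

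N. Bansal, A. Blum, S. Chawla. Correlation clustering. *Machine Learning*, 2004.

M. Blondel, V. Seguy, A. Rolet. Smooth and sparse optimal transport. *AISTATS*, 2018.

N. Cao, S. Li, J. Ye. Simultaneously approximating all norms for massively parallel correlation clustering. *ICALP*, 2025.

S. Chowdhury, T. Needham. Generalized spectral clustering via Gromov-Wasserstein learning. *AISTATS*, 2021.

V. Cohen-Addad, D. Lolck, M. Pilipczuk, M. Thorup, S. Yan, H. Zhang. Combinatorial correlation clustering. *STOC*, 2024.

S. Davies, B. Moseley, H. Newman. Simultaneously approximating all $\ell_p$-norms in correlation clustering. *ICALP*, 2024.

I. Giotis, V. Guruswami. Correlation clustering with a fixed number of clusters. *Theory of Computing*, 2006.

W. Hager, Y. Krylyuk. Graph partitioning and continuous quadratic programming. *SIAM J. Discrete Math.*, 1999.

J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.

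J. Lenstra, D. Shmoys, É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Math. Program.*, 1990.

Q. Li, D. McKenzie, W. Yin. From the simplex to the sphere: faster constrained optimization using the Hadamard parametrization. *Inf. Inference*, 2023.

L. Liang, L. Yang. A provably convergent and practical algorithm for Gromov-Wasserstein optimal transport. arXiv:2605.04175, 2026.

A. McRae, P. Abdalla, A. Bandeira, N. Boumal. Nonconvex landscapes for $\mathbf Z_2$ synchronization and graph clustering are benign near exact recovery thresholds. arXiv:2407.13407, 2024.

S. Mei, T. Misiakiewicz, A. Montanari, R. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*, 2017.

F. Mémoli. Gromov-Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.*, 2011.

A. Ng, M. Jordan, Y. Weiss. On spectral clustering: analysis and an algorithm. *NIPS*, 2001.

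I. Panageas, G. Piliouras, X. Wang. Multiplicative weights updates as a distributed constrained optimization algorithm. *ICML*, 2019.

M. Pavan, M. Pelillo. Dominant sets and hierarchical clustering. *ICCV*, 2003.

R. Peng, H. Sun, L. Zanetti. Partitioning well-clustered graphs: spectral clustering works! *SIAM J. Comput.*, 2017.

G. Puleo, O. Milenkovic. Correlation clustering and biclustering with locally bounded errors. *ICML*, 2016.

S. Queric, C. Vincent-Cuaz, C. Bouveyron, M. Corneli. Bridging maximum likelihood and optimal transport for efficient inference and model selection in stochastic block models. arXiv:2605.28488, 2026.

C. Vincent-Cuaz, R. Flamary, M. Corneli, T. Vayer, N. Courty. Semi-relaxed Gromov-Wasserstein divergence and applications on graphs. *ICLR*, 2022.

H. Xu, D. Luo, L. Carin. Scalable Gromov-Wasserstein learning for graph partitioning and matching. *NeurIPS*, 2019.

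P. Xu, C.-Y. Hou, X. Chen, R. Zhang. Scalable second-order Riemannian optimization for $K$-means clustering. arXiv:2509.21675, 2025.

A. Zhang, C. Uribe. Adaptive Bregman alternating projections for feasible Gromov-Wasserstein learning. arXiv:2610.04264, 2026.

# A APPENDIX

## A.1 MATHEMATICAL PRELIMINARIES

**Constants** We take

$$
\gamma=\min\{\lambda,1-\lambda\}\le\tfrac12,\qquad \varepsilon=\frac{\gamma}{100},\qquad \delta=\frac{\gamma^3}{5000},\qquad A=\frac{128}{\gamma\delta},\qquad \Lambda=37A^2.
$$

**The reference clustering** Fix a $\delta$-stationary point $X$ and a hard clustering $\Gamma$. The word *cluster* refers to a nonempty cluster of $\Gamma$, and $C(i)$ is the cluster of node $i$. Loads refer to $X$. Define

$$
n_C=\mu(C),\qquad m_{Cj}=\sum_{i\in C}\mu_ix_{ij},\qquad \nu_*=\min_j\nu_j,
$$

$$
e_i=c_i(\Gamma)=\sum_{i'}\mu_{i'}\big|D_{ii'}-\mathbf 1[i'\in C(i)]\big|,\qquad b_i=n_{C(i)}+e_i,\qquad r_i=b_i+\nu_*.
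$$

Then $|d_i-n_{C(i)}|\le e_i$, and so $\mu_i\le d_i\le b_i$.

A node is **reliable** if $e_i\le\delta n_{C(i)}$. A cluster $C$ is **good** if its unreliable nodes have mass at most $\delta n_C$.

**Optimality conditions at reliable nodes** Let $y_i=\max_ku_{ik}$. For a reliable $i\in C$, put

$$
\rho_{ij}=2\sum_{i'}\mu_{i'}\big(D_{ii'}-\mathbf 1[i'\in C]\big)x_{i'j}+\lambda(n_C-d_i)x_{ij}+(y_i-u_{ij})\mathbf 1[x_{ij}>0].
$$

As vectors in $j$, the three terms have $\ell_1$ norms at most $2e_i$, $e_i$ and $\delta d_i$. Hence $\|\rho_i\|_1\le5\delta n_C\le\varepsilon n_C$, whatever the value of $K$. Substituting the definition of $u$ gives

$$
2m_{Cj}-\nu_j-\lambda n_Cx_{ij}+\rho_{ij}\le y_i,\qquad\text{with equality if }x_{ij}>0. \tag{7}
$$

**Projection onto the simplex** For $a\in\mathbb R^K$, let $P(a)=(a-t\mathbf 1)_+$, with $t$ chosen so that the entries sum to one. Then

$$
\|P(a)-P(a')\|_1\le2\|a-a'\|_1. \tag{8}
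$$

To see this, let $t$ be the threshold for $a$ and put $w=(a'-t\mathbf 1)_+$. We have $\|P(a)-w\|_1\le\|a-a'\|_1$. The entries of $w-P(a')$ have a common sign, so $\|w-P(a')\|_1=|\sum_jw_j-1|\le\|w-P(a)\|_1$.

## A.2 PROOFS OF THEOREMS

The proof of Theorem 1 rests on four lemmas.

**Lemma 1** *If $x_{ij}>0$, then $\nu_j\le\nu_*+3d_i\le3r_i$.*

**Proof** We have $u_{ij}\le2d_i-\nu_j$. A lightest label gives $y_i\ge-\nu_*-\lambda d_i$. By (S1), $\nu_j\le\nu_*+(2+\lambda+\delta)d_i$, and $\lambda+\delta\le1$. ∎

**Lemma 2** *Every good cluster $C$ has a label $j(C)$, called its home, such that $x_{i,j(C)}\ge1-\varepsilon$ for all reliable $i\in C$, and $m_{C,j(C)}\ge(1-\varepsilon)n_C$.*

**Proof** Let $h_j=2m_{Cj}-\nu_j$ and $z=P(h/(\lambda n_C))$. For a reliable $i\in C$, (7) says that $x_i=P((h+\rho_i)/(\lambda n_C))$. By (8), the total variation distance between $x_i$ and $z$ is at most $5\delta/\gamma$.

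Suppose that $1-|z|^2\ge40\delta/\gamma^2$. Draw labels $j,k$ independently from $z$. For a reliable $i\in C$, the probability that $x_{ij}x_{ik}=0$ is at most $10\delta/\gamma$. Conditionally on $j\ne k$, it is therefore at most $\gamma/4$. By averaging, there are $j\ne k$ for which the set $I$ of reliable $i\in C$ with $x_{ij}x_{ik}>0$ satisfies

$$
\mu(I)\ge(1-\gamma/4-\delta)n_C.
$$

Apply (S2) with $\Delta_{ij}=1$ and $\Delta_{ik}=-1$ for $i\in I$, and all other entries zero. This gives

$$
\sum_{i,i'\in I}\mu_i\mu_{i'}S_{ii'}\le\lambda\sum_{i\in I}\mu_id_i.
$$

The left side is at least $\mu(I)(\mu(I)-2\delta n_C)$, and the right side is at most $\lambda(1+\delta)n_C\mu(I)$. Thus $\mu(I)\le(1-\gamma+3\delta)n_C$, which is a contradiction.

It follows that $\max_jz_j\ge|z|^2>1-40\delta/\gamma^2$. Let $j(C)$ attain this maximum. Both claims follow from $40\delta/\gamma^2+5\delta/\gamma+\delta\le\varepsilon$. ∎

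The *foreign mass* of a good cluster $C$ is $\nu_{j(C)}-m_{C,j(C)}$. We call $C$ **settled** if this is at most $\gamma n_C/2$, and **crowded** otherwise.

**Lemma 3** *The following statements hold.*

*(a) If a reliable node $i$ of a good cluster $C$ has $x_{ik}>0$ for some $k\ne j(C)$, then $C$ is crowded and $\nu_k\le\nu_*+5\varepsilon n_C$.*

*(b) If two good clusters share a home, both have mass at most $2\nu_*/\gamma$.*

*(c) Settled clusters have distinct homes.*

**Proof** Let $i$ be a reliable node of a good cluster $C$. Then

$$
y_i\ge-\nu_*-2\varepsilon n_C. \tag{9}
$$

Indeed, apply (7) to a lightest label $j$. If $j=j(C)$, then $2m_{Cj}\ge\lambda n_C$. Otherwise $x_{ij}\le\varepsilon$.

(a) Since $m_{Ck}\le\varepsilon n_C$, equality in (7) gives $y_i\le3\varepsilon n_C-\nu_k$. With (9), this bounds $\nu_k$. If $C$ were settled, (7) at $j(C)$ would give

$$
y_i\ge(1-\varepsilon-\gamma/2-\lambda-\varepsilon)n_C\ge(\gamma/2-2\varepsilon)n_C>3\varepsilon n_C,
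$$

which is impossible.

(b) Let $C,C'$ share the home $j$, with $n_C\le n_{C'}$, and take a reliable $i\in C$. We have $2m_{Cj}-\nu_j\le m_{Cj}-m_{C'j}$. Equality in (7) gives

$$
y_i\le n_C-(1-\varepsilon)n_{C'}-\lambda(1-\varepsilon)n_C+\varepsilon n_C\le(3\varepsilon-\lambda)n_{C'}.
$$

By (9), $\nu_*\ge(\lambda-5\varepsilon)n_{C'}\ge\gamma n_{C'}/2$.

(c) In the situation of (b), the foreign mass of $C$ is at least $(1-\varepsilon)n_{C'}>\gamma n_C/2$. ∎

Call the reliable nodes of settled clusters **anchored**. By Lemma 3, $X$ coincides with $\Gamma$ on these nodes, up to relabeling. Let $U$ be the set of all other nodes. Let $B\subseteq U$ consist of the nodes that are unreliable or whose cluster is not good, and put

$$
\beta(t)=\mu\{i\in B:b_i\ge t\}.
$$

The next lemma charges $U$ to the errors of $\Gamma$, separately at each scale.

**Lemma 4** *For every $t>0$,*

$$
\mu\{i\in U:r_i\ge t\}\le\frac{10}{\gamma}\,\beta\Big(\frac{\gamma t}{64}\Big)\le A\,\mu\{i:e_i\ge t/A\}.
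$$

**Proof** Let $q(t)$ be the total mass of crowded clusters with $n_C\ge t$.

*Step 1: clusters much heavier than the lightest label.* Suppose that $t>0$ and $t\ge4\nu_*/\gamma$. Let $C$ be crowded, with $n_C\ge t$ and home $j$. By Lemma 3(b), no other good cluster has this home. Moreover,

$$
\nu_j-\nu_*\ge(1-\varepsilon-\gamma/4)t\ge3t/4.
$$

Consider $i\notin C$ with $x_{ij}>0$. If $i\in B$, Lemma 1 gives $b_i\ge t/4$. Otherwise $i$ is a reliable node of a good cluster $C'$ whose home is not $j$. Lemma 3(a) shows that $C'$ is crowded and $5\varepsilon n_{C'}\ge3t/4$, so $n_{C'}\ge t$. Such clusters place total mass at most $\varepsilon q(t)$ outside their homes.

Summing the foreign masses of all these clusters $C$, we obtain $\gamma q(t)/2\le\beta(t/4)+\varepsilon q(t)$. Therefore

$$
q(t)\le\frac3\gamma\,\beta(t/4). \tag{10}
$$

*Step 2: counting labels.* Suppose that $\nu_*>0$. Call a cluster *small* if its mass is less than $\nu_*/4$, and let $a$ be the number of small clusters. Let $\mathcal G$ be the family of good clusters that are not small, and let $J$ be the set of their homes. Put

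$$
s=|\mathcal G|-|J|,\qquad \beta_0=\beta(\nu_*/4),\qquad q_0=q(\nu_*/4),\qquad W=1-\sum_{C\in\mathcal G}m_{C,j(C)}.
$$

Small clusters contribute at most $a\nu_*/4$ to $W$. Crowded members of $\mathcal G$ contribute at most $\varepsilon q_0$. By Lemma 3(a), all remaining contributions come from nodes of $B$ with $b_i\ge\nu_*/4$. Hence

$$
W\le a\nu_*/4+\beta_0+\varepsilon q_0. \tag{11}
$$

Since $\Gamma$ has at most $K$ clusters, at least $a+s$ labels lie outside $J$. Their entire loads are counted in $W$, so

$$
(a+s)\nu_*\le W. \tag{12}
$$

At most $2s$ members of $\mathcal G$ share a home with another member. By Lemma 3(b) and (12), their total mass is at most $4W/\gamma$. For every other crowded member of $\mathcal G$, the foreign mass is counted in $W$. These members have distinct homes, so their total mass is at most $2W/\gamma$. Thus $q_0\le6W/\gamma$.

Substituting this and (12) into (11) gives $W\le W/4+\beta_0+0.06W$, so $W\le3\beta_0/2$. Consequently,

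$$
\mu(U)\le a\nu_*/4+\beta_0+q_0\le\frac{10}\gamma\,\beta(\nu_*/4). \tag{13}
$$

*Step 3: combining the scales.* If $t\le16\nu_*/\gamma$, the first inequality of the lemma follows from (13). Otherwise, $r_i\ge t$ implies $b_i\ge t/2$. A node of $U\setminus B$ with this property lies in a crowded cluster of mass at least $t/4$. By (10),

$$
\mu\{i\in U:r_i\ge t\}\le\beta(t/2)+q(t/4)\le\beta(t/2)+\frac3\gamma\,\beta(t/16).
$$

This again gives the first inequality, because $\beta$ is nonincreasing.

For the second inequality, it suffices to show that

$$
\beta(t)\le\frac2\delta\,\mu\{i:e_i\ge\delta t/2\}.
$$

An unreliable node with $b_i\ge t$ has $e_i\ge\delta t/2$. A reliable node of $B$ with $b_i\ge t$ lies in a cluster $C$ that is not good and has $n_C\ge t/2$. More than a $\delta$ fraction of the mass of such a cluster has error exceeding $\delta t/2$. Adding the two contributions proves the bound. ∎

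**Proof of Theorem 1** For $X'\in\{X,\widehat X\}$, define the symmetric matrix

$$
T_{ii'}=\big|\langle x'_i,x'_{i'}\rangle-\mathbf 1[C(i)=C(i')]\big|\le\langle x'_i,x'_{i'}\rangle+\mathbf 1[C(i)=C(i')].
$$

By (2), $c_i(X')\le e_i+\sum_{i'}\mu_{i'}T_{ii'}$. Also $T_{ii'}=0$ if both nodes are anchored. We claim that, for every node $i$ and every $t>0$,

$$
\sum_{i'\notin U}\mu_{i'}T_{ii'}\le4r_i,\qquad \sum_{i':\,r_{i'}\le t}\mu_{i'}T_{ii'}\le5t. \tag{14}
$$

For the first bound, each label $j$ used by $i$ contains anchored mass at most $\nu_j\le3r_i$, and $n_{C(i)}\le r_i$.

For the second, suppose that label $j$ is used by a node with $r_{i'}\le t$. Then $\nu_j\le3t$ by Lemma 1. Rounding adds at most one node to $j$, and if that node is counted in the sum, its mass is at most $t$. So nodes with $r_{i'}\le t$ place mass at most $4t$ on any label. They also have mass at most $t$ in any cluster. This proves (14).

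Say that $i'$ *covers* $i$ if $i'\in U$, and either $i\notin U$ or $r_i\le r_{i'}$. Whenever $T_{ii'}>0$, one of the two nodes covers the other. By (14),

$$
\sum_{i\text{ covered by }i'}\mu_iT_{ii'}\le9r_{i'}\qquad(i'\in U). \tag{15}
$$

Split the pairs at node $i$ according to which node covers the other. Using (14) and (15), we get

$$
c_i(X')\le e_i+9r_i\mathbf 1[i\in U]+5t+\sum_{\substack{i'\text{ covers }i\\ r_{i'}>t}}\mu_{i'}T_{ii'}.
$$

Subtract $15t$, take positive parts and sum with weights $\mu_i$. Another application of (15) yields

$$
\sum_i\mu_i\big(c_i(X')-15t\big)_+\le\sum_i\mu_i(e_i-t)_++18\sum_{i\in U,\ r_i>t}\mu_ir_i.
$$

By Lemma 4,

$$
\sum_{i\in U,\ r_i>t}\mu_ir_i\le2\int_{t/2}^\infty\mu\{i\in U:r_i\ge s\}\,ds\le2A^2\sum_i\mu_i\Big(e_i-\frac t{2A}\Big)_+.
$$

Take $t=2A\alpha$. Since $\Lambda\ge\max\{30A,1+36A^2\}$, we obtain

$$
\sum_i\mu_i\big(c_i(X')/\Lambda-\alpha\big)_+\le\sum_i\mu_i(e_i-\alpha)_+
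$$

for all $\alpha>0$, and for $\alpha=0$ by continuity. Every convex nondecreasing function on $[0,\infty)$ is a constant plus a nonnegative mixture of the functions $(\cdot-\alpha)_+$. This proves (5). The norm bounds follow by taking $g(s)=s^p$, and letting $p\to\infty$ for the maximum.

Under the last hypothesis of the theorem, every node is reliable, so $B$ is empty. By Lemma 4, $U$ is empty as well. Thus all nodes are anchored, and $X=\Gamma$ up to relabeling. ∎

**Proof of Theorem 2** We combine the square-root parametrization of the simplex (see Li et al., 2023) with the stable-manifold approach to multiplicative updates of Panageas et al. (2019). We use two published facts.

- A sequence on a compact algebraic manifold converges to a critical point of a polynomial if, for fixed $a,b>0$, each step of length $\ell$ decreases the polynomial by at least $a\ell^2$ and ends where the Riemannian gradient has norm at most $b\ell$. This is a special case of Attouch et al. (2013, Theorem 2.9).
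- Let $\Psi$ be a $C^1$ self-map of a manifold with everywhere invertible differential. The starting points whose orbits converge to a fixed point at which the differential has an eigenvalue of modulus greater than one form a null set (Lee et al., 2019, Theorem 2).

Assume $K\ge2$ and $\tau\le1/4$. Write $x_{ij}=v_{ij}^2$, with $v$ in the product of $N$ unit spheres, and use the norm $\|w\|_\mu^2=\sum_i\mu_i|w_i|^2$. The Riemannian gradient of $F$ has entries $-4v_{ij}(u_{ij}-\bar u_i)$, where $\bar u_i=\langle x_i,u_i\rangle$. Algorithm 1 lifts to the smooth map

$$
\Psi(v)_{ij}=v_{ij}e^{\tau(u_{ij}-a_i)},\qquad e^{2\tau a_i}=\sum_jx_{ij}e^{2\tau u_{ij}}.
$$

Here $|u_{ij}|\le2$ and $|a_i|\le2$.

*Convergence.* Let $v^+=\Psi(v)$ and $\Delta=X^+-X$. The inequality $(p-q)\ln(p/q)\ge4(\sqrt p-\sqrt q)^2$ gives $2\tau\langle u_i,\Delta_i\rangle\ge4|v_i^+-v_i|^2$. Also $Q(\Delta)\le2\|\Delta\|_\mu^2\le8\|v^+-v\|_\mu^2$. By (4),

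$$
F(v)-F(v^+)\ge(2/\tau)\|v^+-v\|_\mu^2.
$$

Since $|e^s-1|\ge|s|/2$ for $|s|\le1$,

$$
|v_i^+-v_i|^2\ge\frac{\tau^2}4\sum_jx_{ij}(u_{ij}-a_i)^2\ge\frac{\tau^2}4\sum_jx_{ij}(u_{ij}-\bar u_i)^2.
$$

Hence $\|\operatorname{grad}F(v)\|_\mu\le(8/\tau)\|v^+-v\|_\mu$. The gradient is Lipschitz, so a bound of the same form holds at $v^+$. The first fact gives convergence to a critical point, which is a fixed point of $\Psi$.

*Invertibility.* Let $w$ be a tangent vector with $\max_i|w_i|=1$. The derivative of each $u_{ij}$ along $w$ has absolute value at most $4$. Since $\langle v_i,w_i\rangle=0$, the derivative of $e^{2\tau a_i}$ is $O(\tau)$. Each factor $e^{\tau(u_{ij}-a_i)}$ is therefore $1+O(\tau)$ and has derivative $O(\tau)$, with absolute constants. So $\max_i|(d\Psi\,w)_i-w_i|=O(\tau)$, and $d\Psi$ is invertible for $\tau$ below an absolute constant.

*Instability.* At a critical point, $u_{ij}=\bar u_i=a_i$ on the support of $X$. A coordinate with $v_{ij}=0$ is an eigenvector of $d\Psi$ with eigenvalue $e^{\tau(u_{ij}-\bar u_i)}$. If (S1) fails with $\delta=0$, one of these eigenvalues exceeds one.

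On tangent vectors $w$ supported on the support of $X$, we have $d\Psi=\mathrm{Id}-(\tau/4)\operatorname{Hess}F$. The Hessian form there is $2Q(\Delta)$, where $\Delta_{ij}=2v_{ij}w_{ij}$. If (S2) fails, $d\Psi$ again has an eigenvalue greater than one. By the second fact, both failures have probability zero. ∎

**Proof of Theorem 3** If no move is available, then $u_{ik}-u_{ij}\le2\theta d_i$ whenever $x_{ij}>0$, and (S2) holds. So $X$ is $\delta$-stationary.

By (4), a move of type 1 or 2 of size $t\le\theta/2$ changes $F$ by at most

$$
-2\mu_id_i\theta t+2\mu_id_it^2\le-\mu_i^2\theta t.
$$

A move of type 3 does not increase $F$, because $F$ is concave along its line. Since $0\le F\le2$, there are at most $4/(\theta^2\min_i\mu_i^2)$ transfers of full size $\theta/2$. Each adds at most one entry to the support of $X$. Every other move removes an entry and adds none. This gives the stated count. A direction violating (S2) can be found, or ruled out, by symmetric Gaussian elimination. ∎

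# B PROOFS FOR THE EXAMPLES AND APPLICATIONS

## B.1 MODELS WITH BAD LOCAL MINIMA

**Proof of Theorem 4** (a) For $\lambda\le0$, take $N=2m$, uniform $\mu$ and $K=2$. Let $D$ be the all-ones matrix with a perfect matching between two halves removed. Give the halves different labels. Every node has $u_{ij}\ge m/N$ at its own label and $u_{ik}=(m-2)/N$ at the other. By (4), this is a strict local minimizer. Its cost is $(m-1)/N$, whereas a single cluster costs $1/N$.

For $\lambda\ge1$, let $D$ be the all-ones matrix and $K=2$. Jensen's inequality gives

$$
F(X)=1-|\nu|^2+\lambda\sum_i\mu_i|x_i|^2\ge1+(\lambda-1)/2.
$$

Uniform rows attain this bound and have cost $1/2$, whereas the optimum is zero.

In (b) and (c) we take $D$ to be an identity matrix, so that the penalty is $\lambda\langle\pi,\pi\rangle$.

(b) Let $\mu=(2/5,3/5)$ and $\nu=(3/5,2/5)$. The feasible plans are

$$
\pi=\begin{pmatrix}t&2/5-t\\3/5-t&t\end{pmatrix},\qquad 0\le t\le2/5.
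$$

Their cost is $4t-8t^2$, which on this interval vanishes only at $t=0$. Moreover, $F=\mathrm{const}+(2-\lambda)(2t-4t^2)$. Thus $t=2/5$ is a local minimizer if $\lambda<2$, and $t=1/4$ is one if $\lambda\ge2$.

(c) Let $N=K$ and let $\mu$ be uniform, so that the optimum is zero. Denote the columns of $\pi$ by $\pi_j$. Minimizing over the diagonal target leaves

$$
\frac1K-\sum_{j:\nu_j>0}\frac{|\pi_j|^4}{\nu_j^2}+\lambda\sum_j|\pi_j|^2. \tag{16}
$$

A local minimizer of (16), with its optimal target, is a local minimizer of the joint problem.

For $\lambda\le0$, take $K=2$ and put both nodes on the first label. Moving total mass $s$ to the second label changes (16) by $(1/2-\lambda)s+O(s^2)$. So this point is a local minimizer, and its cost is $1/4$.

For $\lambda>0$, take $K>\max\{1,2/\lambda\}$ and write $\pi_j=(\nu_j/K)\mathbf 1+p_j$ with $p_j\perp\mathbf 1$. Near the uniform plan, (16) equals

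$$
\frac1K+\Big(\frac\lambda K-\frac1{K^2}\Big)\sum_j\nu_j^2+\sum_j\Big(\lambda-\frac2K-\frac{|p_j|^2}{\nu_j^2}\Big)|p_j|^2.
$$

The uniform plan is therefore a local minimizer, and its cost is $1/K-1/K^3>0$. ∎

## B.2 THE DIAGONAL BARYCENTER

**Proof of Corollary 1** A hard clustering with parts $V_j$ and target weights $w_j$ has value $\|D-M\|^2$, where $M=\sum_jw_j\mathbf 1_{V_j}\mathbf 1_{V_j}^\top$. Let $M$ be optimal, with value $\mathrm{OPT}$.

Break each part with $w_j\le1/2$ into singletons. Every pair on which the resulting clustering errs has $|D_{ii'}-M_{ii'}|\ge1/2$, so its cost is at most $4\,\mathrm{OPT}$. By Theorem 1, the same-cluster matrix $\widehat D$ of $\widehat X$ satisfies $\|D-\widehat D\|^2\le4\Lambda\,\mathrm{OPT}$. Hence $\omega=\|\widehat D-M\|^2=O(\Lambda\,\mathrm{OPT})$.

We are done if $\widehat X$ has at most $K$ clusters. Otherwise let $n_1\ge n_2\ge\cdots$ be their masses, and put $R=\sum_{l>K}n_l$ and $R_2=\sum_{l>K}n_l^2$. Give the retained clusters weight $1$, and the merged cluster the better of the weights $0$ and $1$. The squared distance to $\widehat D$ is then at most

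$$
\min\{n_K^2+R_2,\ 2n_KR+R^2\}\le R_2+3n_K\min\{n_K,R\}. \tag{17}
$$

View the matrices as integral operators on $L^2(\mu)$, so that $\|\cdot\|$ is the Hilbert-Schmidt norm. The nonzero eigenvalues of $\widehat D$ are the $n_l$, and $M$ has rank at most $K$. The Eckart-Young theorem gives $R_2\le\omega$.

Suppose that $\omega<n_K^2/4$. By Weyl's inequality, all $K$ eigenvalues $w_j\mu(V_j)$ of $M$ exceed $n_K/2$. If some $w_j\le1/2$, its block alone would contribute at least $w_j^2\mu(V_j)^2>n_K^2/4$ to $\omega$. So all $w_j>1/2$, and every row of $M$ has squared $L^2(\mu)$ norm $w_j^2\mu(V_j)\ge n_K/4$. Restricting to the rows in clusters $l>K$ gives

$$
\sqrt{n_KR/4}\le\sqrt{R_2}+\sqrt\omega\le2\sqrt\omega.
$$

Whether or not $\omega<n_K^2/4$, it follows that $n_K\min\{n_K,R\}\le16\omega$. Thus (17) is at most $49\omega$, and the triangle inequality completes the proof. ∎

## B.3 HEAT KERNELS

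**Proof of Corollary 2** The first step is a form of the structure theorem of Peng et al. (2017), and the normalization is that of Ng et al. (2001).

Let $f_l$ be the unit vector supported on $C_l$ with entries proportional to the square roots of the degrees in the original graph. Put $\Pi=\sum_lf_lf_l^\top$ and $G=H^{1/2}$. Then $\sum_lf_l^\top Lf_l=\mathrm{Ncut}$, and

$$
\|G-\Pi\|_F^2=\operatorname{tr}H+k-2\sum_lf_l^\top Gf_l\le\eta^2.
$$

Here we used $G\succeq\mathrm{Id}-tL/2$ for the heat kernel, and $G\succeq\mathrm{Id}-L/\sigma_{k+1}$ for the projector.

Let $G_i$ be the $i$-th column of $G$, and put $\bar G_i=G_i/|G_i|$. These columns are nonzero, because $G$ fixes the positive vector of square roots of degrees. The cost inequality of Theorem 1 is homogeneous in $\mu$, so we may use the unnormalized weights $w_i=H_{ii}=|G_i|^2$.

For $i\in C_l$, the column $\Pi_i$ is a positive multiple of $f_l$. Hence $|G_i|\,|\bar G_i-f_l|\le2|G_i-\Pi_i|$. The set $Z$ of nodes $i\in C_l$ with $|\bar G_i-f_l|\ge1/5$, over all $l$, therefore has $w(Z)\le100\eta^2$. Since $\sum_{i\in C_l}|\Pi_i|^2=1$, we also have $|\sqrt{w(C_l)}-1|\le\eta$. Assume $\eta\le1/10$, so that $0.81\le w(C_l)\le1.21$ and $w(Z)\le1$.

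Two nodes outside $Z$ are adjacent in (6) exactly when they lie in the same cluster. If any node $i$ is adjacent to a node of $C_l\setminus Z$, then $\langle\bar G_i,f_l\rangle>3/10$. By Bessel's inequality, this holds for at most $11$ indices $l$. Thus every node has error $O(1)$ under the given partition, and every erroneous pair meets $Z$. The partition has cost $O(\eta^2)$.

By Theorem 1, $\widehat X$ also has cost $O(\eta^2)$. The two partitions therefore disagree on pairs of total weight $O(\eta^2)$. Let $\widehat C_l$ be the cluster of $\widehat X$ with the heaviest intersection with $C_l$. The pairs separated inside $C_l$ have weight at least $w(C_l)\,w(C_l\setminus\widehat C_l)$, so $\sum_lw(C_l\setminus\widehat C_l)=O(\eta^2)$.

For small $\eta$, each $w(C_l\cap\widehat C_l)$ is at least $1/2$. The $\widehat C_l$ are then distinct, since otherwise the partitions would disagree on pairs of weight at least $1/2$. Finally, $|\Pi_i|^2=\operatorname{vol}(\{i\})/\operatorname{vol}(C_l)$ for $i\in C_l$, and so

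$$
\sum_l\frac{\operatorname{vol}(C_l\setminus\widehat C_l)}{\operatorname{vol}(C_l)}\le2\sum_lw(C_l\setminus\widehat C_l)+2\|G-\Pi\|_F^2=O(\eta^2).\qquad∎
$$
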